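# What Does SGD-QN Learn? The Dynamics of Coordinatewise Secant Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD-QN rescales stochastic gradients with a diagonal matrix obtained by averaging secant ratios. These ratios are measured along steps that the matrix itself has produced, and we ask where this feedback leads. With the original rule, the matrix converges almost surely to a unique limit, which under weak regularization records feature frequencies instead of curvatures. With the later corrected rule, the matrix need not converge: on a strongly convex problem, its coefficients can follow any prescribed smooth dynamical system. The corrected rule also fails to detect the scales of many independent features. Without its safeguard, it can freeze the best feature and miss the optimum.

**Keywords:** stochastic gradient descent, quasi-Newton methods, stochastic approximation

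## 1. Introduction

Large learning problems are usually solved by *Stochastic Gradient Descent* (SGD), often with one gain per coordinate. The SGD-QN algorithm of Bordes, Bottou and Gallinari (2009) derives these gains from the secant equation. It compares a change of the parameters with the resulting change of the gradient, coordinate by coordinate, and averages the ratios into a diagonal rescaling matrix $B$.

The theory behind this design concerns a fixed $B$ that approximates the inverse Hessian. In the algorithm, however, $B$ shapes the step, the step determines the ratios, and the ratios determine the next $B$. Does this process converge, and what does it compute?

Earlier work leaves the question open. *The erratum* of Bordes et al. (2010) shows that the original rule keeps all the coefficients equal on dense data, relates its behavior on sparse data to feature frequencies, and proposes a corrected rule. *The survey* of Bottou et al. (2018, Section 6.5) presents that rule as a way to estimate diagonal curvature. *Convergence proofs* for stochastic quasi-Newton methods (e.g., Byrd et al., 2016) use only bounds on the eigenvalues of $B$. *Sharp asymptotic results* (Leluc and Portier, 2023) take the convergence of $B$ as a hypothesis. We know of no previous limit theorem for the SGD-QN matrix on general data.

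This paper makes three contributions:

1. We prove that the original matrix converges, on sparse as well as dense data, and we identify its limit.
2. We prove that the corrected matrix is nearly scalar when there are many independent features that differ only in scale. On other data, it can emulate an arbitrary flow.
3. We show that, on features of constant magnitude, the unclipped ratios solve a nonnegative least squares problem. Its zero coefficients can prevent the weights from reaching the optimum.

Section 2 defines the rules. Sections 3, 4 and 5 present the three groups of results. The main proofs are in the appendices.

## 2. Analysis

This section sets the notation and derives the identity on which the results rest.

### 2.1 Rescaled SGD for Linear Models

Examples $(x,y)\in\mathbb R^d\times\{-1,+1\}$ are drawn independently and uniformly from a finite training set. The primal cost is

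$$\mathcal P(w)=\frac\lambda2\|w\|^2+\mathbb E\,\ell(y\,w^\top x),$$

where $\lambda>0$ and $\ell$ is convex with a Lipschitz derivative. We write $w^*$ for the optimum and $H$ for the Hessian there. Each iteration performs a *pattern update*

$$w\leftarrow w+\Delta,\qquad \Delta=-\eta\,\ell'(y\,w^\top x)\,y\,Bx .$$

Once every $\mathtt{skip}\ge2$ iterations, the algorithm performs the *regularization update* $w\leftarrow w-\mathtt{skip}\,\eta\lambda Bw$. It reestimates $B$ with the same frequency. Initially $B=\lambda^{-1}I$. We use the normalized coefficients

$$\beta_i=\lambda B_{ii},\qquad q_i=1/\beta_i .$$

### 2.2 Three Ways to Average the Ratios

A reestimation takes the displacement $\Delta$ of one pattern update and a test example $(x',y')$. It computes the change $p$, between $w$ and $w+\Delta$, of the gradient of $\frac\lambda2\|w\|^2+\ell(y'w^\top x')$. The *secant ratios* are $r_i=p_i/\Delta_i$, with $r_i=\lambda$ when $\Delta_i=0$.

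Figure 1 specifies the rules that we analyze. The original rule tests on the example that produced the step, as in oLBFGS (Schraudolph et al., 2007). The corrected rule tests on the next example and adds the clipped ratios to the inverse gains.

| Rule | Test example | $\eta$ | Reestimation |
|---|---|---|---|
| Original | $(x,y)$ | $1/(t_0+t)$ | $\beta_i\leftarrow\max\{0.01,\ \beta_i+\frac2{n+2}(\lambda/r_i-\beta_i)\}$ |
| Corrected | next example | $1/(t_0+n\,\mathtt{skip})$ | $q_i\leftarrow q_i+\gamma_n(\mathrm{clip}_{[1,100]}(r_i/\lambda)-q_i)$ |
| Unclipped | next example | $1/(t_0+n\,\mathtt{skip})$ | $q_i\leftarrow q_i+\gamma_n(r_i/\lambda-q_i)$ |

*Figure 1: The three rules. Here $t$ counts iterations, $n$ counts past reestimations, $t_0>0$ is a parameter, and $\gamma_n=1/(n+1+t_0/\mathtt{skip})$.*

The first two rules keep $\beta$ in $[0.01,1]^d$. A standard argument, recalled in Appendix A, then gives $w_t\to w^*$ almost surely.

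### 2.3 The Feedback Loop

We have $p=\lambda\Delta+h\,x'(x'^\top\Delta)$, where $h\ge0$ is the divided difference of $\ell'$ between the two margins of the test example. Set $h=0$ when these margins coincide. Since $\Delta$ is proportional to $Bx$,

$$\frac{r_i}\lambda=1+q_i\,Y_i\,Z,\qquad Y_i=\frac{x_i'}{x_i},\qquad Z=h\,x'^\top Bx, \tag{1}$$

with $Y_i=0$ when $x_i=0$.

The factor $Y_i$ does not depend on the unit in which feature $i$ is measured. The factor $Z$ is shared by all the coordinates and depends on the whole matrix $B$.

## 3. The Original Rule Settles

The original rule has $x'=x$, so that $Y_i=\mathbf 1\{x_i\ne0\}$. Raising one coefficient lowers the targets of the others. Such competitive systems can in general have very complicated dynamics (Smale, 1976). This one does not.

**Theorem 1** *Assume that $\ell$ is nonincreasing, and twice continuously differentiable near each optimal margin $y\,w^{*\top}x$. Put $Z(\beta)=\lambda^{-1}\ell''(y\,w^{*\top}x)\sum_j\beta_jx_j^2$. The equations*

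$$\beta_i=\max\Big\{0.01,\ \mathbb E\,\frac{\beta_i}{\beta_i+\mathbf 1\{x_i\neq0\}\,Z(\beta)}\Big\},\qquad i=1,\dots,d, \tag{2}$$

*have a unique solution $\beta^*$ in $[0.01,1]^d$. Under the original rule, $\beta\to\beta^*$ almost surely, for every $w_0$, $t_0$ and $\mathtt{skip}$.*

The proof is in Appendix B. The assumption covers the logistic loss. It also covers the squared hinge loss $\frac12\max(0,1-s)^2$ when no optimal margin is exactly one.

**Corollary 2** *Assume in addition that $\ell''(y\,w^{*\top}x)\|x\|^2$ is either zero or at least $c>0$ on every example. Let $\pi_i$ be the fraction of examples with $x_i\ne0$ and $\ell''(y\,w^{*\top}x)>0$. Then*

$$\big|\beta_i^*-\max\{0.01,\ 1-\pi_i\}\big|\le100\lambda/c .$$

Indeed, the fraction in (2) is at most $100\lambda/c$ on these examples and equals one on the others.

For instance, take unit-norm patterns, the squared hinge loss and $\lambda=10^{-4}$. Counting the support vectors that contain feature $i$ then determines $\beta_i^*$ to within $0.01$.

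## 4. The Corrected Rule

The correction was designed to give different gains to coordinates with different curvatures. We first examine the most favorable case, where the features are independent, and then arbitrary data.

### 4.1 Feature Scales Go Undetected

A special case shows the mechanism. Suppose that the patterns are dense, that the signs of the features are fair and pairwise independent, and that every ratio falls outside $[\lambda,100\lambda]$. By (1), the clipped value of $r_i/\lambda$ is

$$50.5+49.5\,\operatorname{sgn}(Y_i)\operatorname{sgn}(Z).$$

The variables $\operatorname{sgn}(Y_i)$ are orthonormal. By Bessel's inequality, the squared deviations of the $d$ expected values from $50.5$ *add up* to at most $49.5^2$. This budget does not grow with the dimension.

The same phenomenon occurs for every $\lambda$. In the next theorem, the distribution of the examples need not have finite support.

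**Theorem 3** *Let $x_i=s_i\xi_i$, where the scales $s_i\neq0$ are arbitrary and the $\xi_i$ are pairwise independent with a common law. Assume $\mathbb E\big[\,|\log|\xi_1||^3;\ \xi_1\ne0\,\big]<\infty$. Under the corrected rule, at every iteration,*

$$\mathbb E\ \min_{c\in\mathbb R}\ \frac1d\sum_{i=1}^d(\log B_{ii}-c)^2\ \le\ C\Big(\frac1d+\frac{\mathtt{skip}}{t_0}\Big).$$

*The upper limit of the left-hand side as $t\to\infty$ is at most $C/d$. The constant $C$ depends only on the law of $\xi_1$, and not on the scales, the labels, the loss or $\lambda$.*

The proof is in Appendix C. The constant it gives is large, and we have not tried to optimize it.

Consider the squared loss and independent centered features, half with curvature $H_{ii}=2\lambda$ and half with $H_{ii}=100\lambda$. The ideal matrix $H^{-1}$ is diagonal and lies within the permitted range. Yet the average of $\log B_{ii}$ is asymptotically the same on both halves as $d$ and $t_0/\mathtt{skip}$ grow. The condition number of $BH$ therefore remains at least $50-o(1)$ in probability, as it would without rescaling.

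The theorem allows a bounded number of exceptional coordinates, and it does not cover features with different laws. It is therefore compatible with the empirical benefits reported for the corrected rule.

### 4.2 The Matrix Can Follow Any Flow

Dependent features produce much richer behavior. In the next statement, the coordinates are numbered from zero.

**Theorem 4** *Let $F$ be a smooth compactly supported vector field on $\mathbb R^k$, with flow $\varphi_s$, and let $D>0$. There is an $\varepsilon>0$ such that, for every $\delta>0$, some $\lambda>0$ and some dense training set in dimension $3k+4$ have the following property.*

*Run the corrected rule with the squared hinge loss from $w_0=0$, and define*

$$[z_t]_j=\frac1\varepsilon\Big(\frac{B_{jj}}{B_{00}}-1\Big)\quad(1\le j\le k),\qquad \sigma_t=-\log(\lambda t_0\,\eta B_{00}).$$

*If $t_0$ is large enough, then with probability at least $1-\delta$,*

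$$\|z_{t'}-\varphi_{\sigma_{t'}-\sigma_t}(z_t)\|\le\delta$$

*simultaneously for all $t\le t'$ such that $\sigma_{t'}-\sigma_t\le1/\delta$ and $\|z\|\le D$ between $t$ and $t'$.*

The clock $\sigma_t$ is nondecreasing and equals $\log(1+t/t_0)+O(1)$. The amplitude $\varepsilon$ does not shrink when more accuracy is requested.

The proof, in Appendix D, turns the expected clipped ratio into a two-layer threshold network whose hidden units are training examples. The threshold representation follows Barron (1993), and the emulation of flows by recurrent networks goes back to Funahashi and Nakamura (1993). Andrade et al. (2021) prove a universality result in the same spirit for learning in games.

The difficulty specific to SGD-QN is that a single pattern supplies both the input weights and the output signs of a unit. We separate them by using three copies of each feature, which the algorithm itself keeps synchronized.

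**Corollary 5** *For every $\delta>0$, there is a linear SVM problem in dimension ten on which, for all large $t_0$, the corrected rule gives $w_t\to w^*$ almost surely, while $B_{11}/B_{00}$ has no limit with probability at least $1-\delta$.*

To see this, take a planar field with an asymptotically stable circular orbit through $z_0=0$, and a ball containing a neighborhood of that orbit. Over a long time interval, the flow maps a small neighborhood of the orbit well inside itself. Applying Theorem 4 with sufficient accuracy on successive intervals shows that $z_t$ stays near the orbit and goes around it forever.

Likewise, thirteen features suffice to make the gains follow the Lorenz equations.

## 5. Removing the Safeguard

Theorem 3 uses the boundedness of the clipped ratios. It is therefore natural to ask what the raw ratios estimate.

### 5.1 Competition Between the Gains

Consider the squared loss $\frac12(1-s)^2$ and features of constant magnitude, $x_i=\pm s_i$ with $s_i>0$, so that the factors $Y_i$ are harmless. We compute the ratios by (1) with $h=1$, even when the residual happens to vanish. Let $\Sigma=\mathbb E\,xx^\top$, so that $H=\lambda I+\Sigma$.

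**Theorem 6** *Let $B^*$ be the unique minimizer of*

$$\|I-\Sigma^{1/2}B\,\Sigma^{1/2}\|_F^2+\lambda\operatorname{tr}(B\Sigma B)$$

*over nonnegative diagonal matrices, and let $\rho_i=\lambda B^*_{ii}+[\Sigma B^*\Sigma]_{ii}/\Sigma_{ii}$. For all large $t_0$, the unclipped rule is well defined and, almost surely,*

$$B\to B^*\qquad\text{and}\qquad \eta B_{ii}=t^{-\rho_i+o(1)} .$$

*If some $\rho_i>1$, then for Lebesgue-almost every $w_0$, the weights almost surely fail to converge to $w^*$.*

The proof is in Appendix E. When $H$ is diagonal we obtain $B^*=H^{-1}$, so the raw ratios do contain the information that clipping destroys.

When features are correlated, their gains compete like species in a Lotka-Volterra system, and some can die out. Let one feature equal the label, and let nine others be copies of the label, flipped independently with probability $1/4$. For $\lambda<3/4$, the matrix $B^*$ assigns $1/(\lambda+3/2)$ to each noisy copy and zero to the exact feature. The exponent of that feature is $9/(6+4\lambda)>1$. Its gains are therefore summable, and the algorithm stops learning the weight of its best feature.

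### 5.2 Dispensing with the Division

The same secant pairs can be used without forming ratios. Write $v=\ell'(y\,w^\top x)\,y\,x$, test on the next example, and consider the update

$$B_{ii}\leftarrow\mathrm{clip}_{[0.01/\lambda,\,1/\lambda]}\big(B_{ii}+\gamma_n\,v_i\,(v_i+p_i/\eta)\big). \tag{3}$$

Here $\eta$ is as in the corrected rule, and the new matrix takes effect after the next regularization update. This is a form of gradient-based gain adaptation (Almeida et al., 1998; Gao et al., 2025). We record its limit for comparison.

**Proposition 7** *Make the assumptions of Theorem 1, and suppose that $G=\mathbb E\,vv^\top$, evaluated at $w^*$, has a positive diagonal. Under (3), almost surely, $w_t\to w^*$ and $B$ converges to the diagonal matrix in the permitted range that minimizes $\mathbb E\|H^{1/2}(Bv-H^{-1}v)\|^2$ at $w^*$.*

Thus (3) finds the best permitted diagonal approximation of the Newton step. The proof is at the end of Appendix A.

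## 6. Conclusion

The coefficients of SGD-QN form a coupled dynamical system, and small changes in the averaging rule change its nature. The original rule is globally stable, but under weak regularization it mostly counts features. The corrected rule loses this stability, and it still misses the scales of many independent features. The unclipped rule finds these scales on features of constant magnitude, but it can be inconsistent.

These results assume sampling with replacement, and the training sets of Theorem 4 are artificial. We have not studied how often the gains oscillate on natural data.

## Appendix A. Two Standard Tools

**Convergence of the weights.** Divide the iterations into groups of $\mathtt{skip}$, each ending with a regularization update. Let $\Gamma_n=\eta B$ and $V_n=\mathcal P(w)-\mathcal P(w^*)$ at the start of group $n$.

Suppose that $\Gamma_n=O(\alpha_n)$ and that every gain matrix used in the group equals $\Gamma_n+O(\alpha_n^2)$. This holds with $\alpha_n=1/(n+1)$ for the original rule. It holds with $\alpha_n=\gamma_n$, uniformly in large $t_0$, for the corrected rule and for (3).

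Since $\ell'$ is Lipschitz, the group moves $w$ by $-\Gamma_n$ times a sum of $\mathtt{skip}$ unbiased stochastic gradients at its starting point, up to an error $O(\alpha_n^2)(1+\|w\|)$. Smoothness and strong convexity give

$$\mathbb E[V_{n+1}\mid\text{past}]\le(1+C\alpha_n^2)V_n-\mathtt{skip}\;\nabla\mathcal P^\top\Gamma_n\nabla\mathcal P+C\alpha_n^2. \tag{4}$$

When $\beta_i\ge0.01$ for all $i$, the subtracted term is at least $c\,\alpha_nV_n$. By the almost supermartingale theorem of Robbins and Siegmund (1971), $V_n$ converges and $\sum\alpha_nV_n<\infty$. Hence $w_t\to w^*$ almost surely.

If $w_0=w^*$, the maximal inequality for nonnegative supermartingales also gives, under the corrected rule,

$$\mathbb P\big(\sup\nolimits_nV_n>u\big)=O\big(1/(u\,t_0)\big). \tag{5}$$

**The ODE method** (Kushner and Clark, 1978; Kushner and Yin, 2003). Let $\Pi$ be the projection on a compact box, and let

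$$\theta_{n+1}=\Pi\big(\theta_n+\alpha_n(g(\theta_n)+\zeta_n+e_n)\big).$$

Assume that $g$ is Lipschitz, that the $\zeta_n$ are bounded martingale differences, that $e_n\to0$ almost surely, and that $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. If the projected equation $\dot\theta=g(\theta)$ has a globally asymptotically stable point, then $\theta_n$ converges to it almost surely.

**Proof of Proposition 7.** Let $b$ be the diagonal of $B$ and let $\circ$ denote the entrywise product. The criterion equals $b^\top(H\circ G)b-2\sum_iG_{ii}b_i$ plus a constant. It is strongly convex, because the Schur product theorem gives $H\circ G\succeq\lambda\operatorname{diag}(G)$.

Since $w_t\to w^*$, the increment in (3) differs by a vanishing error from a bounded variable with conditional mean $G_{ii}-[(H\circ G)b]_i$. This is minus one half of the gradient of the criterion, so the ODE method applies. ∎

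## Appendix B. Proof of Theorem 1

Write $\mathbf 1_j=\mathbf 1\{x_j\ne0\}$ and define

$$D_j(\beta)=\beta_j+\mathbf 1_jZ(\beta),\qquad \phi_j(\beta)=\mathbb E\,[1/D_j(\beta)].$$

Brouwer's theorem gives a solution $\beta^*$ of (2). It satisfies $\phi_j(\beta^*)\le1$, with equality when $\beta_j^*>0.01$.

**Lemma 8** *Suppose that $m\beta^*\le\beta\le M\beta^*$ with $0<m<M$. If $\beta_i=M\beta_i^*$, $\beta_k=m\beta_k^*$ and $\phi_k(\beta^*)=1$, then $\phi_i(\beta)<\phi_k(\beta)$.*

**Proof** Fix an example and abbreviate $D_j=D_j(\beta)$ and $D_j^*=D_j(\beta^*)$. Since $Z$ is linear with nonnegative coefficients, $Z(\beta)=\rho Z(\beta^*)$ for some $\rho\in[m,M]$. Hence

$$D_k\le\rho D_k^*,\qquad D_i\ge\rho D_i^*,$$

and at least one of these inequalities is strict.

Suppose first that $\beta_k^*\le\beta_i^*$. We claim that

$$\frac1{D_k}-\frac1{MD_k^*}>\frac1{D_i}-\frac1{MD_i^*}.$$

If $\mathbf 1_i=0$, the right side is zero and the left side is positive. If $\mathbf 1_i=1$, then $D_k^*\le D_i^*$. The left side is at least $(\rho^{-1}-M^{-1})/D_k^*$, the right side is at most $(\rho^{-1}-M^{-1})/D_i^*$, and one of these two bounds is strict. This proves the claim. Averaging gives

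$$\phi_k(\beta)-\phi_i(\beta)>\big(1-\phi_i(\beta^*)\big)/M\ge0.$$

Suppose now that $\beta_i^*<\beta_k^*$. We claim that

$$\frac1{mD_i^*}-\frac1{D_i}>\frac1{mD_k^*}-\frac1{D_k}.$$

If $\mathbf 1_k=0$, the right side is zero and the left side is positive. If $\mathbf 1_k=1$, then $D_i^*\le D_k^*$, and we compare the two sides with $(m^{-1}-\rho^{-1})/D_i^*$ and $(m^{-1}-\rho^{-1})/D_k^*$ as before. Averaging gives $\phi_k(\beta)-\phi_i(\beta)>(1-\phi_i(\beta^*))/m\ge0$. ∎

Consider the equation

$$\dot\beta_j=\beta_j\,(\phi_j(\beta)-1), \tag{6}$$

projected on $[0.01,1]^d$. Only the lower faces of the box can be active, because $\beta_j\phi_j\le1$. Along a solution, set

$$M=\max\{1,\max_j\beta_j/\beta_j^*\},\qquad m=\min\{1,\min_j\beta_j/\beta^*_j\},\qquad W=\log(M/m).$$

The function $W$ is Hilbert's projective distance between $(1,\beta)$ and $(1,\beta^*)$. It vanishes only at $\beta^*$.

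The following facts hold at almost every time. If $M=1$, then $(\log M)'=0$. If $M>1$, a maximizing coordinate $i$ is above the floor, so $(\log M)'=\phi_i-1$. If $m=1$, then $(\log m)'=0$. If $m<1$, a minimizing coordinate $k$ has $\beta_k^*>0.01$, hence $\phi_k(\beta^*)=1$, and $(\log m)'\ge\phi_k-1$.

There are three cases when $W>0$:

- If $m<1<M$, Lemma 8 gives $\dot W\le\phi_i-\phi_k<0$.
- If $m=1<M$, then $\beta\ge\beta^*$ and $\beta_i>\beta_i^*$. Thus $\phi_i(\beta)<\phi_i(\beta^*)\le1$ and $\dot W<0$.
- If $m<1=M$, then $\beta\le\beta^*$ and $\beta_k<\beta_k^*$. Thus $\phi_k(\beta)>1$ and $\dot W<0$.

So $W$ is a strict Lyapunov function on a compact set, and $\beta^*$ is globally asymptotically stable. Every solution of (2) is a rest point, which proves uniqueness.

It remains to connect (6) with the algorithm. Since $w_t\to w^*$, the difference between $h$ and $\ell''(y\,w^{*\top}x)$ tends to zero for all nonzero patterns. This includes steps with $\ell'=0$: the nonpositive function $\ell'$ is maximal there, so $\ell''=0$, in agreement with our convention.

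By (1), $\lambda/r_j$ therefore equals $\beta_j/D_j(\beta)$ up to a vanishing error. The conditional mean of the latter is $\beta_j\phi_j(\beta)$, and the ODE method concludes the proof. ∎

## Appendix C. Proof of Theorem 3

Let $f(u)=\min\{\max(u,0),99\}$. By (1), the corrected rule reads

$$q_i\leftarrow q_i+\gamma_n\big(1+f(q_iY_iZ)-q_i\big). \tag{7}$$

Conditionally on the past, the $Y_i$ are pairwise independent, and their common law depends only on the law of $\xi_1$. The next lemma requires no information about $Z$.

**Lemma 9** *Fix $q\in[1,100]^d$, and let $Z$ be any real random variable defined jointly with the $Y_i$. Let $\psi(u)=\mathbb E f(u\tilde YZ)$, where $\tilde Y$ is a copy of $Y_1$ independent of $Z$. Then the numbers $e_i=\mathbb E f(q_iY_iZ)-\psi(q_i)$ satisfy $\|e\|_2\le C_0$, where $C_0$ depends only on the law of $\xi_1$.*

**Proof** We have $f(uz)=f(u_+z_+)+f(u_-z_-)$. We treat the first term; the second is handled identically.

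Put $g_s(z)=\partial_sf(e^sz_+)\in[0,99]$. Define $\chi_s(u)=\mathbf 1\{0<s<\log u\}-\mathbf 1\{\log u<s<0\}$ for $u>0$, and $\chi_s(u)=0$ otherwise. Then

$$f(u_+z_+)=\mathbf 1\{u>0\}f(z_+)+\int_{\mathbb R}\chi_s(u)\,g_s(z)\,ds .$$

The contribution of this term to $e_i$ is

$$\operatorname{Cov}\big(\mathbf 1\{Y_i>0\},f(Z_+)\big)+\int_{\mathbb R}\operatorname{Cov}\big(\chi_s(q_iY_i),g_s(Z)\big)\,ds .$$

For pairwise independent $U_i$ and any square integrable $V$, Bessel's inequality gives

$$\sum_i\operatorname{Cov}(U_i,V)^2\le\operatorname{Var}(V)\,\max_i\operatorname{Var}(U_i).$$

By Minkowski's inequality, the vector of contributions has norm at most

$$99+99\int_{\mathbb R}\mathbb P\big(Y_1\ne0,\ |\log|Y_1||>|s|-\log100\big)^{1/2}\,ds .$$

The moment assumption makes the integrand $O(|s|^{-3/2})$, so the integral is finite. ∎

Let $\theta_i=\log q_i$, let $\bar\theta$ be their average, and let $S_n=\sum_i(\theta_i-\bar\theta)^2$ after $n$ reestimations. The quantity to be bounded is $\mathbb ES_n/d$.

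The update (7) adds $\log(1+\gamma_nu_i)$ to $\theta_i$, where $u_i=(1+f(q_iY_iZ))/q_i-1$ lies in $[-0.99,99]$. Since $|\theta_i-\bar\theta|\le\log100$ and $\sum_i(\theta_i-\bar\theta)=0$,

$$\mathbb E[S_{n+1}\mid\text{past}]\le S_n+2\gamma_n\sum_i(\theta_i-\bar\theta)\Big(\frac1{q_i}+\frac{\psi(q_i)}{q_i}+\frac{e_i}{q_i}\Big)+C_1d\gamma_n^2,$$

with an absolute constant $C_1$. We bound the three parts of the sum separately:

- The derivative of $e^{-\theta}$ is at most $-1/100$ on $[0,\log100]$, so the first part is at most $-S_n/100$.
- The function $\psi(u)/u$ is nonincreasing, so the second part is at most zero.
- By Lemma 9, the third part is at most $C_0\sqrt{S_n}\le S_n/200+50C_0^2$.

Consequently

$$\mathbb ES_{n+1}\le(1-\gamma_n/100)\,\mathbb ES_n+\gamma_n\,(100C_0^2+C_1d\gamma_n).$$

Since $S_0=0$ and $\gamma_n\le\mathtt{skip}/t_0$, induction gives $\mathbb ES_n\le10^4C_0^2+100\,C_1d\,\mathtt{skip}/t_0$. Since $\gamma_n\to0$ and $\sum\gamma_n=\infty$, we also obtain $\limsup\mathbb ES_n\le10^4C_0^2$. ∎

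## Appendix D. Proof of Theorem 4

**Step 1: a threshold representation.** Let $\bar q=1+99\cdot\frac58$ and $\varepsilon\le1/(2D+4)$. Define $\Phi_0=0$ and

$$\Phi_j(z)=-\bar q\,\Big(\frac{z_j}{1+\varepsilon z_j}+\frac{F_j(z)}{(1+\varepsilon z_j)^2}\Big),\qquad1\le j\le k.$$

Multiply these functions by a fixed smooth cutoff that equals one for $\|z\|\le D+1$ and vanishes for $\|z\|\ge D+2$. Their derivatives of each order are then bounded uniformly in $\varepsilon$. Write $\Phi_j(z)=\int\operatorname{Re}\big(\hat\Phi_j(\omega)e^{\mathrm i\omega^\top z}\big)d\omega$.

Let $\chi$ be smooth, compactly supported and equal to one on $[-D-1,D+1]$. Put

$$m_j(\omega,\theta)=\frac12\,\partial_\theta\Big[\chi\Big(\frac\theta{1+\|\omega\|}\Big)\operatorname{Re}\big(\hat\Phi_j(\omega)e^{\mathrm i\theta}\big)\Big].$$

Every smooth compactly supported $g$ satisfies $g(u)=\frac12\int g'(\theta)\operatorname{sgn}(u-\theta)\,d\theta$. Hence, for $\|z\|\le D+1$,

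$$\Phi_j(z)=\iint\operatorname{sgn}(\omega^\top z-\theta)\,m_j(\omega,\theta)\,d\omega\,d\theta .$$

The norms $\|m_j\|_1\le C\int(1+\|\omega\|)|\hat\Phi_j|\,d\omega$ are bounded uniformly in $\varepsilon$. We can therefore fix $\varepsilon$ so small that some positive probability density $\mu$ dominates $\frac{4\varepsilon}{33}\sum_j|m_j|$.

Draw $(\omega,\theta)$ from $\mu$. Draw signs $o_0,\dots,o_k\in\{\pm1\}$ with conditional means $\frac{4\varepsilon}{33}m_l/\mu$. Set $a_j=\omega_j$ for $j\ge1$, and $a_0=-\sum_j\omega_j-\varepsilon\theta$. Finally, multiply the pair $(a,o)$ by an independent fair sign.

The vector $a$ has a density. For $\|z\|\le D+1$ and $0\le l\le k$,

$$\frac{33}4\,\mathbb E\Big[o_l\operatorname{sgn}\Big(a_0+\sum_{j\ge1}a_j(1+\varepsilon z_j)\Big)\Big]=\varepsilon\,\Phi_l(z). \tag{8}$$

**Step 2: the training set.** We use coordinates $(l,c)$ with $0\le l\le k$ and $c\in\{1,2,3\}$, and one extra coordinate. Coordinate $l$ of the theorem is $(l,1)$. For a small $\zeta>0$, set $\lambda=\zeta^4$ and draw one of two kinds of pattern with equal probabilities:

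- The *anchor* has all entries $(l,c)$ equal to one. Its extra entry is $\zeta^2$.
- A *unit* is built from a draw of $(a,o)$. Its three entries in group $l$ are $(a_l,-\zeta a_l,\zeta o_l)$, in an independent uniformly random order. Its extra entry is $1/\zeta$.

Let $c_l$ denote the position of $a_l$ in a unit. For two independent patterns and $h=1$, define $R_i^\zeta(q)=1+\mathbb Ef(q_iY_iZ)$, where $Z=\lambda^{-1}\sum_jx_jx_j'/q_j$.

As $\zeta\to0$, we have $|Y_iZ|\to\infty$ almost surely, because $|Y_i|$ is at least of order $\zeta^3$ and $|Z|$ is at least of order $\zeta^{-4}$. Thus $f(q_iY_iZ)$ eventually equals $\frac{99}2(1+\operatorname{sgn}(x_ix_i'Z))$.

The limiting sign of $Z$ is positive for two anchors. It is also positive for two units, because of the extra coordinate. For an anchor and a unit, it equals

$$S=\operatorname{sgn}\sum_la_l/q_{l,c_l}.$$

The entries $x_{l,c}$ of a unit have fair signs, so pairs of units contribute nothing to $\mathbb E\operatorname{sgn}(x_{l,c}x'_{l,c}Z)$ in the limit. It follows that $R^\zeta\to R^0$, where

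$$R^0_{l,c}(q)=\bar q+\frac{99}4\,\mathbb E\big[\operatorname{sgn}(x_{l,c})\,S\big] \tag{9}$$

and the expectation is over a unit. The formula for the extra coordinate will not be needed.

Since $a$ has a density, the sum defining $S$ is almost surely nonzero. Dominated convergence along convergent sequences of $q$ shows that $R^0$ is continuous and that $R^\zeta\to R^0$ uniformly on $K=[\frac12,101]^d$.

Given $\delta'>0$, fix a small $\zeta$ and then draw a large finite sample of patterns. The integrand defining $R^\zeta$ is bounded and continuous in $q$, so the law of large numbers for averages over pairs holds uniformly on $K$. We obtain a set of dense patterns whose mean map $R$ is within $\delta'$ of $R^0$ on $K$. Include each pattern with both labels. The cost is then even, so $w^*=0$.

**Step 3: the three copies attract each other.** Fix $l$, and condition on $a$, $o$ and the positions in the other groups. Let $S_c$ be the value of $S$ when $c_l=c$. An entry of group $l$ other than $a_l$ has mean sign $(o_l-\operatorname{sgn}a_l)/2$. Therefore (9) gives

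$$R^0_{l,1}-R^0_{l,2}=\frac{33}8\,\mathbb E\big[(3\operatorname{sgn}a_l-o_l)(S_1-S_2)\big].$$

The first factor has the sign of $a_l$. If $q_{l,1}\ge q_{l,2}$, then $\operatorname{sgn}(a_l)(S_1-S_2)\le0$. By symmetry among the copies,

$$(q_{l,c}-q_{l,c'})\,(R^0_{l,c}-R^0_{l,c'})\le0\qquad\text{on }K. \tag{10}$$

Suppose that the copies in each group share a value $q_l$, and write $u_j=q_0/q_j=1+\varepsilon z_j$. Then $S$ does not depend on the positions, and each entry of group $l$ has conditional mean sign $o_l/3$. For $\|z\|\le D+1$, equations (8) and (9) yield

$$R^0_{0,c}=\bar q,\qquad R^0_{j,c}=\bar q\,\Big(\frac1{u_j}-\frac{\varepsilon F_j(z)}{u_j^2}\Big). \tag{11}$$

**Step 4: the trajectory.** By (5), with probability tending to one as $t_0\to\infty$, all margins stay below one forever. On this event, (7) coincides with the recursion in which $h=1$, namely

$$q^{(n+1)}=q^{(n)}+\gamma_n\big(R(q^{(n)})-q^{(n)}\big)+N_{n+1}-N_n .$$

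Here $N$ is a martingale with $N_0=0$ and total variance $O(\sum\gamma_n^2)=O(1/t_0)$. By Doob's inequality, $\sup_n\|N_n\|\le\delta'$ with probability tending to one. We work on the intersection of these two events.

Below, $o(1)$ denotes an error that can be made arbitrarily small, uniformly in time, by taking $\delta'$ small and then $t_0$ large.

Interpolate $q^{(n)}-N_n$ linearly at the times $\tau_n=\sum_{j<n}\gamma_j$. The resulting curve $q(\tau)$ starts at $(1,\dots,1)$ and stays within $o(1)$ of the iterates. Since $R^0$ is uniformly continuous on $K$,

$$\dot q=R^0(q)-q+o(1).$$

By (10), each gap $g=|q_{l,c}-q_{l,c'}|$ satisfies $\dot g\le-g+o(1)$. It starts at zero and hence remains $o(1)$. So (11) holds up to $o(1)$ whenever $\|z\|\le D+1$.

Write $q_l$ for $q_{l,1}$, and set $\sigma=\tau+\log q_0$. Then

$$\dot u_j=\frac{u_j}{q_0}\big(R^0_{0,1}-u_jR^0_{j,1}\big)+o(1)=\frac{\bar q}{q_0}\,\varepsilon F_j(z)+o(1),\qquad\dot\sigma=\frac{\bar q}{q_0}+o(1).$$

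Because $\varepsilon$ is fixed, $dz/d\sigma=F(z)+o(1)$. Moreover $\tau_n=\log(1+n\,\mathtt{skip}/t_0)+o(1)$, so $\sigma$ agrees with the clock of the theorem up to $o(1)$. Gronwall's inequality on intervals of length at most $1+1/\delta$ completes the proof. ∎

## Appendix E. Proof of Theorem 6

Let $b$ be the diagonal of $B$, and let $a=\mathtt{skip}\,\eta\,b$. The unclipped rule is

$$a_i\leftarrow\frac{a_i}{1+[M_na]_i},\qquad[M_n]_{ij}=\lambda\delta_{ij}+\frac{x_ix_i'x_jx_j'}{s_i^2}.$$

The matrices $M_n$ are bounded, independent and identically distributed, and they do not depend on $w$. Their mean $M$ satisfies

$$Q:=\operatorname{diag}(s_i^2)\,M=\lambda\operatorname{diag}(s_i^2)+\Sigma\circ\Sigma\succ0 .$$

The criterion of the theorem equals $d-2\sum_is_i^2b_i+b^\top Qb$. Its optimality conditions say that $\rho_i=[Mb^*]_i\ge1$, with equality when $b_i^*>0$.

**Boundedness.** Let $A=\sum_is_i^2a_i$. When $A$ is small, all denominators exceed $1/2$, and one reestimation changes $A$ by

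$$-\lambda\sum_is_i^2a_i^2-\Big(\sum_jx_jx_j'a_j\Big)^2+O(A^3)\ \le\ -cA^2 .$$

For large $t_0$, the initial value of $A$ is small. By induction, the rule is well defined and $A=O(\gamma_n)$ on every sample path. Hence $b$ is positive and bounded by a deterministic constant.

**Convergence of the matrix.** One reestimation changes $\log b_i$ by $\gamma_n(1-[M_nb]_i)+O(\gamma_n^2)$. We use Volterra's Lyapunov function, as in the study of Lotka-Volterra systems by Takeuchi and Adachi (1980):

$$L(b)=\sum_is_i^2\,(b_i-b_i^*\log b_i).$$

It is bounded below. Up to $O(\gamma_n^2)$, its conditional expected change is

$$\gamma_n\sum_is_i^2(b_i-b_i^*)(1-[Mb]_i)\ \le\ -\gamma_n\,(b-b^*)^\top Q\,(b-b^*),$$

where the inequality uses the optimality conditions. The Robbins-Siegmund theorem gives $\sum\gamma_n\|b-b^*\|^2<\infty$ almost surely.

The increments of $b$ are $O(\gamma_n)$ and $\sum\gamma_n=\infty$. Infinitely many visits at a fixed positive distance from $b^*$ would therefore make this series diverge. Thus $b\to b^*$.

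The increments of $\log a_i$ are $-\gamma_n[M_nb]_i+O(\gamma_n^2)$, and their martingale part has a convergent sum. Hence $\log a_i=-(\rho_i+o(1))\log n$, which is the announced rate.

**Failure of the weights.** Suppose that $\rho_i>1$, and fix $\rho\in(1,\rho_i)$. Since the gains do not depend on $w$, we can write $w_t=\Psi_tw_0+c_t$. The matrix $\Psi_t$ is a product of factors $I-\eta Bxx^\top$ and $I-\mathtt{skip}\,\eta\lambda B$, all invertible when $t_0$ is large.

Start from the $i$-th basis vector at the beginning of group $N$ and apply the subsequent factors. Let $v_n$ be the result at the beginning of group $n$. The computation leading to (4), now without additive noise, gives

$$\mathbb E\,[v_{n+1}^\top Hv_{n+1}]\le(1+C\gamma_n^2)\,\mathbb E\,[v_n^\top Hv_n].$$

So $\mathbb E\|v_n\|$ is bounded uniformly in $n\ge N$ and in $N$.

With probability tending to one as $N\to\infty$, the gains of coordinate $i$ are at most $n^{-\rho}$ in every group $n\ge N$. On that event, the total variation of $[v_n]_i$ is at most $C\sum_{n\ge N}n^{-\rho}\|v_n\|$. The expectation of this sum tends to zero. Therefore $[v_n]_i\ge1/2$ for all $n\geq N$, with probability tending to one.

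The earlier factors are invertible, so almost surely $\Psi_t$ does not tend to zero. The initial points for which $w_t\to w^*$ then form a proper affine subspace or the empty set. Fubini's theorem gives the last assertion. ∎
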